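# Design and Stability Analysis of Fourth-Order Optimal Iterative Schemes Whose Stability Is Prescribed in Measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Members of a family of iterative methods are usually selected by their stability on quadratic polynomials, in the expectation that this predicts their behaviour on other functions. We examine this expectation for the optimal fourth-order Jarratt-type class with complex rational weights of unrestricted degree. We prove that every affinely invariant Borel set of regular polynomials is the set of polynomials on which some member is stable, up to an arbitrarily small error in any given probability measure. Regularity is an explicit condition. It holds for all quadratics and cubics with simple roots and for almost every polynomial of each degree. It cannot be dropped, since there are quintics on which every member has a strange attracting cycle. We also consider finitely many regular polynomials and a random non-affine entire function that has a simple zero and is affinely equivalent to none of them. Some member is stable on all these polynomials and yet fails on the function, from a random initial estimate with a planar density, with probability arbitrarily close to one.

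**Keywords:** iterative methods; weight functions; optimal order; stability; general convergence; strange attractors; dynamical plane

## 1. Introduction and Preliminary Concepts

Few nonlinear equations $f(z)=0$ can be solved exactly, so their solutions are usually approximated by iteration. The weight function technique produces such iterations in whole families. Cordero, Reyes, Torregrosa and Vassileva [1] study the Jarratt-type class

$$
y_k=z_k-\frac23\frac{f(z_k)}{f'(z_k)},\qquad z_{k+1}=z_k-H\!\left(\frac{f'(z_k)}{f'(y_k)}\right)\frac{f(z_k)}{f'(z_k)},\qquad k=0,1,\dots \tag{1}
$$

Here a *weight* is a rational function $H(\mu)$ with complex coefficients. We call it *admissible* if $H(1)=1$ and $H'(1)=H''(1)=3/4$. By [1, Theorem 5], an admissible weight gives order at least four at simple zeros, and the error equation depends on $H$ only through $H'''(1)$. With three evaluations per step, this order is optimal in the sense of Kung and Traub [2]. Jarratt's method [3] corresponds to $H=(3+\mu)/(6-2\mu)$.

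Order and number of evaluations do not separate the admissible weights, so another criterion is needed. The usual one is stability on quadratic polynomials (see [1,4] and the references there). It rests on the empirical observation that members which pass this test also do better on other functions. For class (1) one might hope to prove this, because the iteration on $z^2-1$ determines $H$ completely.

It is known that the test gives no guarantee. Newton's method passes it and has attracting cycles on some cubics [5], and its relaxed versions also have such cycles [6,7]. McMullen [8] proved that no purely iterative rational algorithm is generally convergent in degree four or more. These results say that a given method fails somewhere. They leave open how stability on one polynomial is related to stability on another.

In the positive direction, Flexor and Sentenac [9] and Meier [10] studied the relaxed Newton method with a small step, which converges only linearly. Our Lemma 1 is a variant of their results. Lindsey [11], Bishop, Eremenko and Lazebnik [12], and Fisher, Hill, Lazebnik and Thompson [13] prescribe approximately the basins of one freely chosen rational map. Bishop and Lazebnik [14] control the critical values of rational approximants. We share with these works the idea of approximating piecewise defined maps by rational ones. The new difficulty is that a single function of one variable has to govern the operators of all functions $f$ at once.

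Let $\mathcal F$ be the set of non-affine entire functions with at least one simple zero, with the topology of locally uniform convergence. Let $\mathcal P\subset\mathcal F$ consist of the polynomials of degree at least two whose roots are all simple. For $f\in\mathcal F$ we write

$$
u=u_f=\frac f{f'},\qquad \mu_f(z)=\frac{f'(z)}{f'(z-\frac23u(z))},\qquad R_H(z)=R_{H,f}(z)=z-H(\mu_f(z))\,u(z).
$$

A constant weight $h$ gives the relaxed Newton map $N_h=z-hu$, and $N=N_1$. Two functions are *equivalent* if $g(z)=cf(az+b)$ with $ac\ne0$. Their operators are then affinely conjugate.

If $f\in\mathcal P$ has degree $d$, then $\mu_f$ equals $1$ at the roots and $0$ at the zeros of $f'$. Moreover, $\mu_f(\infty)=\mu_d:=(1-\frac2{3d})^{1-d}>1$. When $H(\mu_d)$ is finite, $R_H(z)/z\to1-H(\mu_d)/d$ as $z\to\infty$.

We say that $H$ is *stable* on $f\in\mathcal P$ if the roots are attracting fixed points of $R_H$, the point $\infty$ is a repelling fixed point, and every critical point that is not a pole converges to a root. An attracting cycle that contains no zero of $f$ is *strange*. We recall the following classical result.

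**Theorem 1** ([15,16]). *Suppose that a rational map of degree at least two has an attracting fixed point, and that each critical point converges to an attracting fixed point or lands on a repelling one. Then the Fatou set is the union of the basins of the attracting fixed points, and the Julia set has zero area.*

A stable weight therefore finds a root from almost every initial estimate, and it has no strange attracting cycle.

All sets to which we apply measure theory are Borel, being described by countably many continuous or semialgebraic conditions. To *discard a small set* means to remove a set whose measure is an arbitrarily small fraction of the final $\varepsilon$.

In Section 2 we define regular polynomials and give an explicit family of admissible weights that can be made stable on all of them outside a set of arbitrarily small measure. Section 3 contains the main result: among regular polynomials, the set on which a weight is stable can be prescribed in measure, subject only to invariance under equivalence. In Section 4 we show that stability on finitely many regular polynomials is compatible with failure, from nearly all initial estimates, on inequivalent functions of $\mathcal F$. Section 5 gives the conclusions and their limits.

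## 2. Construction of a Parametric Family of Stable Iterative Methods

### 2.1. Regular Polynomials

A point $x$ is *blind* for $f\in\mathcal P$ if $\mu_f(x)=1$ and $f(x)\neq0$. At such a point every admissible method takes Newton's step. Let $Z_f$ be the finite set of blind points. We call $f$ *regular* if $N(Z_f)$ contains no blind point and no zero of $f'$.

**Theorem 2.** *(i) Every $f\in\mathcal P$ of degree two or three is regular. In each higher degree, the non-regular polynomials have Lebesgue measure zero.*

*(ii) Let*
$$f_\lambda(z)=z^4-14z^2+189+\lambda\left(z^5-\tfrac{50}3z^3+21z\right),\qquad \lambda_0=\frac{3\sqrt{161}-12}{145}.$$
*There is a neighbourhood of $\lambda_0$ in which $\{3,-3\}$ is a strange attracting cycle of $R_{H,f_\lambda}$ for every admissible $H$. For all but finitely many $\lambda$ we have $f_\lambda\in\mathcal P$.*

**Proof.** (i) Let $x$ be blind and $p(z)=f(x-u(x)z)/f(x)$. Then $p(0)=1$ and $p'(0)=p'(2/3)=-1$, and $N(x)$ corresponds to $z=1$. Hence

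$$p'(z)=-1+z\left(z-\tfrac23\right)Q(z),\qquad p(1)=\int_0^1z\left(z-\tfrac23\right)Q(z)\,dz,$$

with $\deg Q=d-3$. For $d=2$ this is impossible. For $d=3$ the integral vanishes, so $N(x)$ is a root.

For $d\geq4$, regularity can fail at $x$ only if $p'(1)=0$ or $\mu_p(1)=1$. Neither holds for $Q=\beta z$ with small $\beta>0$, because then $p(1)=\beta/36$, $p'(1)\neq 0$ and $p'$ is strictly increasing near $1$. These conditions therefore confine $Q$ to a proper algebraic subset of $\mathbb C^{d-2}$. Equivalence adds three parameters, so the non-regular polynomials have complex dimension at most $d<d+1$.

(ii) We have $f_\lambda(3)=144(1-\lambda)$ and $f_\lambda'(3)=f_\lambda'(-1)=24(1-\lambda)$. Thus $3$ is blind and $N(3)=-3$. Since $f_\lambda(-z)=f_{-\lambda}(z)$, the point $-3$ is also blind and $N(-3)=3$.

At a blind point $x$, put $y=x-\frac23u(x)$, $L_1=u(x)f''(x)/f'(x)$ and $L_2=u(x)f''(y)/f'(x)$. Differentiation gives $R_H'(x)=\frac14(L_1+L_2+2L_1L_2)$ for every admissible $H$. At $x=3$ we have $L_1=(20+60\lambda)/(1-\lambda)$ and $L_2=(20\lambda-4)/(1-\lambda)$. By symmetry,

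$$R_H'(\pm3)=\frac{4(145\lambda^2\pm24\lambda-9)}{(1\mp\lambda)^2}.$$

The multiplier of the cycle does not depend on $H$, and it vanishes at $\lambda_0$. Finally, the quintic multiplied by $\lambda$ has simple roots, so the discriminant of $f_\lambda$ is not identically zero. □

### 2.2. Parametric Family

We begin with the relaxed Newton map, following the idea of [9,10].

**Lemma 1.** *Let $f\in\mathcal P$, and let $Y$ be a finite set on which $ff'\ne0$. For all but countably many $\phi\in(-\pi/2,\pi/2)$, the following holds for $h=te^{i\phi}$ and all small $t>0$. If $x\in Y$, or if $x$ is a critical point of $N_h$ other than a pole, then the points $N_h^k(x)$, $k\ge1$, avoid $Y$ and the roots, and converge to a root.*

**Proof.** The map $N_h$ is Euler's scheme with step $t$ for $\dot z=-e^{i\phi}u(z)$. Along this flow, $f(z(s))=f(z(0))\exp(-se^{i\phi})$. Let $V$ be the union of $f(Y)$ and the set of critical values of $f$. We exclude the countably many $\phi$ for which $v\exp(-se^{i\phi})\in V$ for some $v\in V$ and $s>0$.

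Suppose that $f(z_*)=v\exp(-s_0e^{i\phi})$, with $v\in V$ and $s_0>0$. The trajectory of $z_*$ avoids $Y$ and the zeros of $f'$, and it tends to a root $r$. In a fixed neighbourhood of $r$ and for small $t$,

$$\tfrac12|z-r|\le|N_h(z)-r|\le\left(1-\tfrac t2\cos\phi\right)|z-r|.$$

Euler's scheme converges on bounded time intervals. Hence the conclusion holds, for small $t$, throughout a fixed neighbourhood of $z_*$. The orbit of $x\in Y$ moves away from $x$ with nonzero speed and reaches such a neighbourhood, which settles these points.

The critical points in question satisfy $hu'=1$, so they tend to zeros $c$ of $f'$ as $t\to0$. Near $c$, write $\log(f(z)/f(c))=a(z-c)^p+\cdots$ with $p\ge2$, and put $v=-h^{-1}\log(f(z)/f(c))$. The equation $hu'=1$ gives $v\to(p-1)/p$.

One step multiplies $z-c$ by $1+(1+O(z-c))/(pv)$. So for $v$ in a compact subset of $\mathbb C\setminus\{0\}$, the step tends to $v\mapsto v(1+\frac1{pv})^p$ as $t\to0$. This map increases each positive $v$ by at least $1$. For large $|v|$ and $z$ in a fixed small neighbourhood of $c$, Taylor's formula gives

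$$v\mapsto v+1+O(1/|v|)$$

uniformly in $t$, because $u(\log f)'=1$ and $(\log f)''=O(|z-c|^{p-2})$.

Fix a small $s_0>0$, and then a small $\beta>0$. For small $t$, the critical orbit reaches a point of the sector $|\arg v|<\beta$ with $|v|$ as large as we wish. It stays in the sector until $t\operatorname{Re}v$ first exceeds $s_0$. At that moment it is within $O(\beta+t)$ of a point $z_*$ with $f(z_*)=f(c)\exp(-s_0e^{i\phi})$, and the second paragraph applies. □

All our weights are built by blending a polynomial $A$ with a weight $B$ through a rational function $\zeta$:

$$H=\frac{A+\zeta B}{1+\zeta},\qquad R_H=\frac{R_A+\zeta R_B}{1+\zeta}. \tag{2}$$

In formulas in the variable $z$, the symbol $\zeta$ stands for $\zeta\circ\mu_f$. Where all terms are finite, the critical points of $R_H$ satisfy

$$(1+\zeta)(R_A'+\zeta R_B')+(R_B-R_A)\zeta'=0. \tag{3}$$

**Lemma 2.** *Let $f\in\mathcal P$. Suppose that $B(0)\ne0$ and that $\infty$ is a repelling fixed point of $R_B$. Let $H_n$ be given by (2) with $\zeta=\zeta_n$. Let $x_n\to x$ be critical points of $R_{H_n}$ that are not poles.*

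*(i) If $1/\zeta_n$ and $A/\zeta_n$ tend to $0$ locally uniformly on an open set $O\subset\widehat{\mathbb C}$, then $R_{H_n}\to R_B$ locally uniformly on $\mu_f^{-1}(O)$. If also $\mu_f(x)\in O$, then $x$ is a critical point of $R_B$ and is not a pole.*

*(ii) If $x$, $R_A(x)$ and $R_B(x)$ are finite, $R_A(x)\ne R_B(x)$, and $(\zeta_n'/\zeta_n)(x_n)\to\infty$, then $R_{H_n}(x_n)$ can accumulate only at $R_A(x)$ and $R_B(x)$.*

**Proof.** (i) We have $R_{H_n}=(R_B+z/\zeta_n-uA/\zeta_n)/(1+1/\zeta_n)$. By the hypotheses on $B$, each pole of $z$ or $u$ is a pole of $R_B$ of at least the same order. Away from the poles of $R_B$ the assertions follow at once.

Near a pole of $R_B$, the quotient $R_{H_n}/R_B$ tends uniformly to $1$, so the pole keeps its position and order. Hurwitz's theorem, applied to $(1/R_{H_n})'$, leaves no other critical point nearby.

(ii) Equation (3) gives $|\zeta_n|/(1+|\zeta_n|)^2\to0$ at $x_n$. Thus $\zeta_n(x_n)$ can accumulate only at $0$ and $\infty$, and (2) applies. □

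The polynomial $H_0=(5+3\mu^2)/8$ is admissible. For $n\ge3$ and $\delta>0$, so is

$$B_{h,n,\delta}=\frac{H_0+h\zeta}{1+\zeta},\qquad \zeta=\left(\frac{\mu-1}{\delta}\right)^n. \tag{4}$$

**Theorem 3.** *Let $\nu$ be a finite Borel measure on the regular polynomials, and let $\varepsilon>0$. Some weight $B$ of the form (4) satisfies $B(0)\neq0$ and is stable on all polynomials outside a set of $\nu$-measure less than $\varepsilon$.*

**Proof.** Fix a regular $f$. Let $Y$ consist of $Z_f$ and the points of $N(Z_f)$ that are not roots. Take $h$ as in Lemma 1, with $0<\alpha:=|1-h|<1$, and let $R$ be the operator of (4). For small $\delta$, the point $\infty$ is repelling and $B_{h,n,\delta}(0)\ne0$. We claim that

$$\lim_{n\to\infty}\ \limsup_{T\to\infty}\ \frac1T\left|\{s\in[0,T]:B_{h,n,e^{-s}}\text{ is not stable on }f\}\right|=0. \tag{5}$$

Fix $0<\beta<\frac12\log(1/\alpha)$. Below, $n$ is large in terms of $\beta$, and $\delta$ is small in terms of $n$.

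*Step 1: orbits near a root $r$.* Choose a Koenigs coordinate $\kappa$ with $\kappa\circ N_h=(1-h)\kappa$, normalized so that $\mu_f-1=\kappa^k(1+O(\kappa))$ for some $k\geq1$. Put $w=\kappa/\delta^{1/k}$.

By (2), there is a small neighbourhood $U$ of $r$ on which

- $\kappa\circ R=(1-h)\kappa\,(1+O(1/|\zeta|))$ where $|\zeta|$ is large;
- $|\kappa\circ R|\le|\kappa|/2$ where $|\zeta|$ is small.

Neither $U$ nor the constants depend on $n$ or $\delta$. On $U$ we also have $|\zeta|\ge|w|^{n/2}$ if $|w|\ge e^{\beta/2}$, and $|\zeta|\le|w|^{n/2}$ if $|w|\le e^{-\beta/2}$.

Hence the *core* $|w|\le e^{-\beta/2}$ is attracted to $r$. While $|w|\ge e^{\beta/2}$, each step adds $\log\alpha+O(|w|^{-n/2})$ to $\log|w|$. The errors are dominated by a geometric series whose sum is less than $\beta/2$. Consequently, a point of $U$ reaches the core whenever

$$\operatorname{dist}(\log|w|,\ \mathbb Z\log\alpha)\ge\beta. \tag{6}$$

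*Step 2: critical orbits.* Let $\delta\to0$, and consider critical points of $R$, other than poles, that converge to $x$. After passing to a subsequence there are three cases.

(a) *The point $x$ is not a root, and the critical values do not tend to a root.* By Lemmas 1 and 2, the limit of the critical values is the image under $N_h$ of a critical point of $N_h$ or of a blind point, or else a point of $N(Z_f)\cap Y$. By Lemma 1 and regularity, its $N_h$-orbit avoids $\mu_f^{-1}(1)$ and enters some $U$. A fixed iterate of the critical point therefore has $|w|\sim c\,\delta^{-1/k}$ with $c>0$.

(b) *The point $x$ is not a root, and the critical values tend to a root $r$.* By the same lemmas, $x$ is blind, $N(x)=r$ and $\zeta\to0$. Put $\xi=z-x$, and write $R_{H_0}-r\sim a\xi^l$ and $\mu_f-1\sim a'\xi^j$. Let $p=jn>l$. If $\xi=0$, the critical value is $r$. Otherwise (3) gives $la\xi^l\sim-p(N_h(x)-r)\zeta$. It follows that

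$$|\xi|^{p-l}\sim\mathrm{const}\cdot\delta^n,\qquad R-r\sim a(1-l/p)\xi^l.$$

So the critical value has $|w|\sim c\,\delta^{b}$, where $c>0$ and $b=nl/(jn-l)-1/k$. This exponent is strictly monotone in $n$, so it is nonzero for large $n$.

(c) *The point $x$ is a root.* With $p=kn$, equation (3) becomes $\zeta(\zeta+p+1)=o((1+|\zeta|)^2)$. Either $\zeta\to0$ and the critical point lies in the core, or $\zeta\to-(p+1)$. In the latter case the critical value has $|w|\to\alpha(1+1/p)(p+1)^{1/p}$, so it lies in the core.

Cases (a) and (b) produce at most $P$ pairs $(c,b)$, with $b\ne0$ and $P$ independent of $n$. By (6), the weight is stable for small $\delta$ if every number $\log c+b\log\delta$ has distance at least $2\beta$ from $\mathbb Z\log\alpha$. The remaining values of $s=-\log\delta$ have upper density at most $4P\beta/\log(1/\alpha)$. Since $\beta$ is arbitrary, (5) follows.

*Step 3: choice of the parameters.* By Fubini's theorem, one $\phi$ serves in Lemma 1 for $\nu$-almost every $f$. After discarding a small set, one $t$ serves as well. We integrate (5) with respect to $\nu$, using dominated convergence in $n$ and Fatou's lemma in $T$. This gives an $n$, and arbitrarily small values of $\delta$, for which the unstable polynomials have measure less than $\varepsilon$. □

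## 3. Complex Stability Analysis

We now modify a stable weight on small discs of the $\mu$-plane. The aim is to create attractors for chosen functions and keep every critical orbit of the others under control.

### 3.1. Local Analysis of the Rational Operator

Let $b$ be a holomorphic branch of $\mu_f^{-1}$ on which $u\ne0,\infty$. Its *velocity* is the zero-free function $\psi=(u\mu_f')\circ b$. A step with a small weight value $h$ sends $b(m)$ to $b(m')$, where

$$m'=m-h\psi(m)+O(h^2). \tag{7}$$

We often describe an orbit on a branch by its coordinate $m$. The next lemma shows that the velocity identifies a polynomial.

**Lemma 3.** *For $g\in\mathcal F$, the function $\mu_g$ is not constant. If a branch of $f\in\mathcal P$ and a branch of $g$ have the same velocity on an open set, then $f$ and $g$ are equivalent.*

**Proof.** Suppose that $f=z+\cdots$ and $g-f=\beta z^k+\cdots$, with $k\geq2$ and $\beta\neq0$. Then $u_g-u_f=O(z^k)$, and direct expansion gives

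$$\mu_g-\mu_f=k\beta(1-3^{1-k})z^{k-1}+O(z^k). \tag{8}$$

Taking $f=z$ proves the first assertion.

Now let $b_f$ and $b_g$ be the two branches. Since $(\log f\circ b_f)'=1/\psi=(\log g\circ b_g)'$, we may multiply $g$ by a constant so that $\varphi=b_f\circ\mu_g$ satisfies

$$f\circ\varphi=g,\qquad\mu_f\circ\varphi=\mu_g.$$

Join the domain of $\varphi$ to a simple zero of $g$ by a path on which $g'\neq0$ and $g$ avoids the critical values of $f$. The polynomial $f$ is a covering off its critical values, so $\varphi$ continues along this path and both identities persist.

After affine changes of variable, the zero and its image under $\varphi$ are at $0$, and $f'(0)=g'(0)=1$. If $g-f$ had exact order $k$ at $0$, then $\varphi=z+O(z^k)$. This would give $\mu_g-\mu_f=O(z^k)$, contrary to (8). Hence $f=g$. □

Let $B$ be stable on $f$. A closed disc $\Delta$ is *safe* for $f$ if:

- it contains none of $0$, $1$, $\mu_f(\infty)$, no critical value of $\mu_f$, and no zero or pole of $B$;
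- every point of $\mu_f^{-1}(\Delta)$ converges to a root under $R_B$ without returning to $\mu_f^{-1}(\Delta)$.

Over a safe disc, $\mu_f^{-1}$ splits into finitely many branches, each with a velocity.

**Lemma 4.** *For almost every $m\in\mathbb C$, all sufficiently small discs centred at $m$ are safe for $f$.*

**Proof.** We exclude the finitely many points listed above and the image of the Julia set under $\mu_f$, which is null by Theorem 1. We also exclude the values $\mu_f(x)$ with $\mu_f(R_B^k(x))=\mu_f(x)$ for some $k\ge1$. These are countable, since the two sides have different degrees. For any other $m$, the finitely many points of $\mu_f^{-1}(m)$ converge to roots and do not return to this fibre. The claim follows by continuity. □

### 3.2. Local Modification of the Weight Function

Let $B$ be admissible and stable on $f$, with $B(0)\ne0$. A *patch* is a closed disc $D$ together with a polynomial $A$. We require that $D$ contain none of $0$, $1$, $\mu_f(\infty)$, no critical value of $\mu_f$, no pole of $B$ and no zero of $A-B$. The last four restrictions and the first two hold automatically if $D$ lies in a fixed safe disc and $A$ is small on $D$.

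Given patches $(D_1,A_1),\dots,(D_J,A_J)$ with disjoint discs, put

$$K_j=\mu_f^{-1}(D_j),\qquad \Sigma_j=\mu_f^{-1}(\partial D_j).$$

We call the sets $\Sigma_j$ *seams*. Let $S_j$ equal $R_{A_i}$ on $K_i$ for $i\le j$, and $R_B$ elsewhere. A point is *$j$-good* if its $S_j$-orbit avoids $\Sigma_1,\dots,\Sigma_j$ and converges to a root. The list of patches is *compatible* with $f$ if, for each $j$, all points of

$$R_{A_j}(K_j)\cup R_B(\Sigma_j)$$

are $j$-good. This condition depends on the order of the list.

**Theorem 4.** *Let $B$ be admissible with $B(0)\ne0$, and let $\nu$ be a finite Borel measure on $\mathcal P$. Suppose that, for $\nu$-almost every $f$, the weight $B$ is stable and a given list of patches is compatible. Let $X_j\subset\operatorname{int}D_j$ be compact, and let $X_0\subset\mathbb C$ be a compact set that avoids the discs and the poles of $B$. For every $\varepsilon>0$ there is a weight $H$ such that:*

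- *$H-B=O((\mu-1)^4)$ at $\mu=1$;*
- *$|H-A_j|<\varepsilon$ on $X_j$, and $|H-B|<\varepsilon$ on $X_0$;*
- *$H$ is stable outside a set of $\nu$-measure less than $\varepsilon$.*

**Proof.** The orbits of a compact set of $j$-good points stay at a positive distance from the seams. Within a bounded time they enter small discs about the roots on which $R_B$ is a contraction. Hence all nearby points are good as well. They remain good if the radii are changed slightly. They also remain good if $S_j$ is replaced by maps that are holomorphic off the seams, fix the roots, and are locally uniformly close to $S_j$ there.

We use induction on $J$, absorbing the first patch into $B$. After discarding a small set, we have an interval of radii for $D_1$ that preserve all the hypotheses. For each $f$, only countably many radii make $\Sigma_1$ meet a critical orbit of $R_B$. By Fubini's theorem we can choose a radius for which this happens for almost no $f$.

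Write $D_1=\{|\mu-c|\le\rho\}$, and set

$$\zeta_n=\frac1{(\mu-1)^4}\left(\frac{\mu-c}{\rho}\right)^n,\qquad B_n=\frac{A_1+\zeta_nB}{1+\zeta_n}.$$

Then $B_n-B=O((\mu-1)^4)$. Moreover, $B_n\to A_1$ inside $D_1$ and $B_n\to B$ outside it. In particular, $B_n(0)\ne0$ and $\infty$ is repelling for large $n$. By Lemma 2(i), $R_{B_n}\to S_1$ locally uniformly off $\Sigma_1$.

Let critical points of $R_{B_n}$, other than poles, converge to $x$. There are three cases.

- If $x\notin K_1$, then $x$ is a critical point of $R_B$ and is not a pole. Its $R_B$-orbit avoids $\Sigma_1$ and converges to a root. If that orbit enters $K_1$, the $S_1$-orbit continues in $R_{A_1}(K_1)$. In either event $R_B(x)$ is $1$-good.
- If $x\in K_1\setminus\Sigma_1$, the critical values tend to $R_{A_1}(x)$.
- If $x\in\Sigma_1$, then $\mu_f'(x)\ne0$, so $\zeta_n'/\zeta_n\to\infty$ near $x$. By Lemma 2(ii), the critical values accumulate only at $R_{A_1}(x)$ and $R_B(x)$.

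Thus the critical values accumulate only at $1$-good points. By the first paragraph, $B_n$ is stable on $f$ for all large $n$, and the remaining patches are compatible relative to $B_n$.

After discarding another small set, one $n$ serves for all $f$. We apply the induction hypothesis to $B_n$, with $X_0\cup X_1$ in place of $X_0$. □

### 3.3. The Set of Stable Polynomials

We can now prove the main result. The weight will contain closed tracks along which an orbit can circulate only if its velocity matches that of a chosen function.

**Theorem 5.** *Let $\nu$ be a finite Borel measure on the regular polynomials, and let $F\subset\mathcal F$ be compact. Suppose that $\nu$-almost every $f$ is equivalent to no member of $F$. For every $\varepsilon>0$ there is an admissible weight that is stable outside a set of $\nu$-measure less than $\varepsilon$ and has a strange attracting cycle for every $g\in F$.*

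**Proof.** *Step 1: constants.* By Theorem 3, Lemma 4 and Fubini's theorem, we may discard a small set and fix a weight $B$, with $B(0)\neq 0$, and a disc $\Delta$. The weight is admissible and stable, and the disc is safe, for all remaining $f$.

For $g\in F$, the function $\mu_g$ is nonconstant and meromorphic off a discrete set, so its image is dense. By compactness, $F$ is a finite union of compact sets $F_a$ with the following property. There is a closed disc $\Delta_a\subset\operatorname{int}\Delta$ near which each $g\in F_a$ has a branch $b_g$, with velocity $\psi_g$, depending continuously on $g$. We shrink the discs $\Delta_a$ to make them disjoint.

Let $\psi$ be the velocity of any branch of a remaining $f$, and let $g\in F_a$. By Lemma 3, $q=\psi/\psi_g$ is not identically $1$. Using compactness of $F_a$ and discarding a small set, we find $C\ge2$ and $\sigma_0>0$ such that every such quotient satisfies

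$$2/C\le|q|\le C/2\ \text{ on }\Delta_a,\qquad\max_{\frac13\Delta_a}|q-1|\ge\sigma_0. \tag{9}$$

Here $tD$ denotes the disc concentric with $D$ and of $t$ times its radius. We may also assume that the velocities, their reciprocals and derivatives, and the constant in (7) are uniformly bounded. Put

$$\theta=\frac1{10C},\qquad\sigma=\tfrac12\min(\theta^2,\sigma_0),\qquad\tau=\frac{\sigma\theta^2}{10}.$$

For each $a$, choose finitely many *models* $\psi_*$ among the $\psi_g$, $g\in F_a$, so that every $g\in F_a$ satisfies $|\psi_g/\psi_*-1|<\tau$ on $\Delta_a$ for some model. Give each model its own circle $\Gamma$, concentric with $\Delta_a$ and lying between $\frac13\Delta_a$ and $\frac23\Delta_a$. By (9) and the maximum principle,

$$\max_\Gamma|\psi/\psi_*-1|\ge\sigma_0 \tag{10}$$

for every branch of every remaining $f$.

*Step 2: the patches.* On each circle place $M$ equally spaced points $m_i$, $i\in\mathbb Z/M\mathbb Z$, and let $\eta=|m_{i+1}-m_i|$. For $l\geq0$ put $\ell_l=\sigma\eta\theta^l$. For $l\ge1$ define

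$$c_{i,l}=m_i+\ell_l,\qquad D_{i,l}=\{|m-c_{i,l}|\le\theta\ell_l\}.$$

These discs are disjoint, and $D_{i,l}$ lies within $2\theta\sigma\eta$ of $m_i$. We use the levels $l\le L$, where $L$ is chosen later with $\theta^L<\eta$. The polynomials are

$$A_{i,l}(m)=\frac{m-c_{i,l+1}}{\psi_*(m_i)}\quad(l<L),\qquad A_{i,L}=h_i,$$

where the constant $h_i$ is within $\eta^2$ of $(m_i-c_{i+1,1})/\psi_*(m_i)$.

The *successor* of $D_{i,l}$ is $D_{i,l+1}$ if $l<L$, and $D_{i+1,1}$ if $l=L$. Let $c$ be its centre. By (7), on a branch with $q=\psi/\psi_*$, a point $m\in D_{i,l}$ is sent to

$$m'=m+\tilde q\,(c-m),\qquad\tilde q=q(m_i)+O(\eta). \tag{11}$$

We fix $M$ so large that all the terms $O(\eta)$ in this proof are smaller than $\tau$, and that no step reaches the discs of another circle. In particular, $1/C\le|\tilde q|\le C$.

For $l<L$ we have $\ell_l/2\le|c-m|\le\ell_l$, which gives three facts.

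(a) If $|\tilde q-1|\le\theta^2/2$, then $m'\in\frac12D_{i,l+1}$.

(b) The only discs that can contain $m'$ are the $D_{i,l'}$ with $l'>l$. Indeed, $|m'-m|\ge\ell_l/(2C)>2\theta\ell_l$, and $|m'-m_i|\le(C+2)\ell_l<(1-\theta)\ell_{l-1}$.

(c) If $|\tilde q-1|\ge1/2$, then $m'$ lies in no disc. Indeed, $|m'-c|\ge\ell_l/4$, while the discs allowed by (b) lie within $3\theta\ell_l$ of $c$.

If $g\in F_a$ is close to the model of the circle in the sense of Step 1, then $|\tilde q-1|\le2\tau$ on $b_g$. By (a) and the inequality $4\tau\eta<\theta\ell_1/2$, each disc $D$ of that circle is then mapped into $\frac12D'$, where $D'$ is its successor.

*Step 3: choice of $h_i$ and $L$.* Let $X$ be the compact union of all the points $m_i$ and all the discs $D_{i,l}$, $l\geq1$, over all circles. Its boundary has zero area. On any branch, the image of $m_i$ under the step with weight $h_i$ is a nonconstant holomorphic function of $h_i$. By Fubini's theorem we can choose the $h_i$ so that, for almost every $f$, none of these images lies on $\partial X$.

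The discs $D_{i,L}$ shrink to $m_i$ as $L\to\infty$. We may therefore discard a small set and fix $L$ with the following property. On every branch of every remaining $f$, the image of $D_{i,L}$ either avoids $X$ or lies in the interior of a single disc of level less than $L$.

*Step 4: compatibility.* Order all the patches by increasing level. Since $\Delta$ is safe, any point over $\Delta$ that lies outside the discs listed so far is good, and so is its image under $R_B$. The same is true of the images under $R_B$ of the seams. By (b), the compatibility condition holds at all levels $l<L$.

Now follow an orbit that leaves $D_{i,L}$. If it lands outside $X$, it is good. Otherwise it lands in the interior of some $D_{i+k,l}$ with $l<L$, where $k$ is bounded in terms of $C$. We have $m_{i+k}-m_i=(k+O(\eta))(m_{i+1}-m_i)$, so (11) gives

$$|\tilde q-k|\le4\theta\sigma(1+C)+O(\eta)\le0.6\,\sigma+O(\eta).$$

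Thus $q(m_i)$ is within $\sigma$ of $k$, and so is $\tilde q$ at every step taken from the discs attached to $m_{i+k}$.

If $k\ne1$, then (c) shows that the next point lies in no disc, and the orbit is good. If $k=1$, then (a) carries the orbit, without touching a seam, into the interior of $D_{i+1,L}$. If that disc is not yet listed, the orbit is good. If it is listed, the argument repeats.

The case $k=1$ cannot occur $M$ times in succession. Otherwise $|q(m_i)-1|<\sigma$ for all $i$, so that $|q-1|<\sigma+O(\eta)<\sigma_0$ on $\Gamma$, contrary to (10). The list is therefore compatible with every remaining $f$.

*Step 5: conclusion.* Apply Theorem 4 with $X_j=\frac34D_j$. By Step 2, if the approximation is close enough, then for every $g\in F$ and every disc $D$ of its circle, $R_{H,g}$ maps $b_g(\frac34D)$ into $b_g(\frac23D')$. One full turn maps a disc holomorphically into a compact subset of itself. By Schwarz's lemma there is an attracting cycle. It is strange because $u_g\ne0$ on the branch $b_g$. □

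Let $\mathcal S(H)$ be the set of polynomials in $\mathcal P$ on which $H$ is stable. It is invariant under equivalence. Among regular polynomials, this is the only restriction that a measure can detect.

**Corollary 1.** *Let $\nu$ be a Borel probability measure on $\mathcal P$, and let $E$ be a Borel set of regular polynomials that is invariant under equivalence. For every $\varepsilon>0$ there is an admissible weight with*

$$\nu\big(\mathcal S(H)\,\triangle\,E\big)<\varepsilon.$$

*In particular, on finitely many pairwise inequivalent regular polynomials, every pattern of stability and instability is realized exactly by some admissible weight.*

**Proof.** Choose a compact set $F\subset\mathcal P\setminus E$ that carries all but $\varepsilon/2$ of the measure of $\mathcal P\setminus E$. Apply Theorem 5 to $\nu|_E$ and $F$, with $\varepsilon/2$. For the last assertion, take the uniform measure on the given polynomials and a small $\varepsilon$. □

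By Theorem 2(ii), the regularity hypothesis cannot be dropped. By McMullen's theorem [8], the error $\varepsilon$ cannot in general be replaced by zero.

## 4. Behaviour on Test Functions

The cycles of Theorem 5 may have very small basins, which a numerical test would not detect. When stability is required on only finitely many polynomials, the failure on other functions can be made almost total.

**Theorem 6.** *Let $E$ be a finite set of regular polynomials. Let $(g,z)$ be a random element of $\mathcal F\times\mathbb C$. Suppose that $g$ is almost surely equivalent to no member of $E$, and that $z$ has a planar density given $g$. For every $\varepsilon>0$ there is an admissible weight $H$ such that:*

*(i) $H$ is stable on every member of $E$;*

*(ii) with probability greater than $1-\varepsilon$, the orbit of $z$ under $R_{H,g}$ stays within distance $\varepsilon$ of $z$ and converges to a strange attracting cycle of period two.*

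*The weight $H$ can have the same error equation as any given admissible weight $B$ that is stable on $E$ and satisfies $B(0)\neq0$.*

**Proof.** Such a $B$ exists by Theorem 3, applied to the counting measure on $E$.

*Step 1: classes of pairs.* Put $m_0=\mu_g(z)$. By Lemmas 3 and 4, the following statements hold almost surely:

- small discs centred at $m_0$ are safe for every $f\in E$;
- there is a branch $b_g$ with $b_g(m_0)=z$ and velocity $\psi_g$;
- $\psi_g(m_0)$ differs from $\psi(m_0)$ for every branch of every $f\in E$.

After discarding a small set of pairs, all these branches are defined on a disc of fixed radius about $m_0$, with uniform bounds. There is then $C\ge2$ such that any quotient of two values of the velocities has modulus in $[2/C,C/2]$, and $|\psi(m_0)/\psi_g(m_0)-1|\ge2/C$. Put $\theta=1/(10C)$.

By Vitali's covering theorem, and discarding another small set, $m_0$ lies in the interior of one of finitely many disjoint, arbitrarily small safe discs $\Delta_a$. We take them so small that $b_g(\Delta_a)$ has diameter less than $\varepsilon$, and that the pairs split into finitely many *classes* of the following kind. A class has a disc $\Delta_a$ and a constant $\psi_*$, equal to $\psi_g(m_0)$ for one of its members, such that on $\Delta_a$

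$$|\psi_g/\psi_*-1|<\frac\theta5\ \text{ for its members},\qquad|\psi/\psi_*-1|>\frac3{2C}\ \text{ for all branches of all }f\in E.$$

*Step 2: traps.* A *trap* for this class, with centre $c$ and scale $\eta$, consists of two discs $D$ and $D'$ of radius $\theta^2\eta$, centred at $c$ and $c'=c+\theta\eta$. Their polynomials are $(m-c')/\psi_*$ and $(m-c)/\psi_*$, respectively.

On a branch with $q=\psi(c)/\psi_*$, the step from $D$ is $m'=m+(q+O(\eta))(c'-m)$, with derivative $1-q+O(\eta)$. The step from $D'$ is symmetric. For small $\eta$, we obtain the following facts.

- Each step leaves the disc in which it starts, and ends within $\eta/2$ of $c$.
- An orbit of $f\in E$ leaves the trap in one step, because $|q-1|>3/(2C)$.
- If $|q-1|\le\theta/5$, each disc is mapped into the other. This applies to all members of the class. If $|q-1|>\theta/5$, both steps have nonzero derivative.
- An orbit that never leaves the trap alternates between its discs, which forces $|q-1|\le2\theta$. Both steps are then contractions, so the orbit converges to a strange attracting cycle of period two. We say that the pair is *caught*.

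*Step 3: rounds.* We add traps in finitely many rounds, with scales $\eta_1,\eta_2,\dots$. An orbit leaving a trap of round $j$ will land in the same $\Delta_a$, outside all discs of rounds up to $j$. So between two applications of $R_B$, the traps move an orbit of $f\in E$ by at most $O(\sum\eta_j)$.

Since $\Delta_a$ is safe, the $R_B$-orbits starting over it do not return, and within a bounded time they reach a neighbourhood of the roots that contains no traps. We keep $\sum\eta_j$ so small that this survives the displacements. Then the following holds at every stage:

(∗) For $f\in E$, once $R_B$ has been applied to a point over $\Delta_a$, its orbit converges to a root and never returns over $\Delta_a$.

For an uncaught pair, let its *position* be the coordinate $m$ of the first point of its orbit that lies outside all existing discs. It belongs to the interior of the pair's $\Delta_a$. By Step 2, the distribution of positions remains absolutely continuous.

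In one round we treat one class. Let $O$ be the set of $m\in\operatorname{int}\Delta_a$, outside the existing discs, whose fibres $\mu_f^{-1}(m)$ are good for all $f\in E$ with respect to the current list. This set is open. By (∗), goodness can fail only by meeting a seam. The steps involved are nonconstant holomorphic maps, so this happens only on a null set.

Choose a compact set $X\subset O$ that contains the positions of at least half of the uncaught mass of the class. Take $\eta$ small, with $2\eta<\operatorname{dist}(X,\mathbb C\setminus O)$. Place a trap at each point of a translate of the lattice $\eta\mathbb Z[i]$ that lies within $\theta^2\eta$ of $X$. By averaging over translates, we can make the discs $D$ cover a fraction at least $\pi\theta^4$ of the mass of the class in $X$. All those pairs are caught. Pairs caught earlier are unaffected, since their orbits lie in older discs.

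Append the new patches to the list in any order. A point leaving a new trap lands in $O$, outside all discs. For $f\in E$, the image under $R_B$ of a point over $O$ is good for the old list, and by (∗) its orbit never meets the new discs. So the list remains compatible.

After each class has been treated $T$ times, the uncaught mass is at most $(1-\pi\theta^4/2)^T$. We choose $T$ to make this small.

*Step 4: conclusion.* Enlarge all the discs slightly, which preserves compatibility. Apply Theorem 4 to the counting measure on $E$, with each $X_j$ a neighbourhood of an original disc. This gives (i) and the assertion about the error equation.

A caught orbit stays in the original discs and converges to an attracting cycle. This behaviour persists when the polynomials $A_j$ are approximated closely enough on the sets $X_j$. One accuracy serves for all caught pairs outside a small set. The orbits stay in $b_g(\Delta_a)$, which proves (ii). □

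On quadratics, Jarratt's operator is conjugate to $z^4$, and its weight has the value $1/2$ at $0$. So it can serve as $B$ in Theorem 6.

**Corollary 2.** *Let $g_1,\dots,g_k\in\mathcal F$ be functions that are not quadratic polynomials. Let $Q\subset\mathbb C$ be a square, and let $\varepsilon>0$. There is a member of class (1) with Jarratt's error equation that is stable on every quadratic with distinct roots. For each $g_j$, it converges to a zero from less than a fraction $\varepsilon$ of the area of $Q$.*

**Proof.** Apply Theorem 6 with $E=\{z^2-1\}$ and $\varepsilon/k$, choosing $g$ and $z$ independently and uniformly. □

This covers the entire test functions $(x-1)^3-1+e^x$ and $xe^{x^2}-\cos x$ used in [1]. The roles can also be exchanged. By Theorem 6, some member is stable on any given finite set of regular polynomials of degree at least three, and fails on $z^2-1$ from nearly all of $Q$.

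A related failure already occurs in the subfamily analysed in [1]. With $s=1-1/\mu$, its weight is

$$H=1+\tfrac34s+\tfrac98s^2+\frac{\gamma s^3}{1-s}.$$

The value $\gamma=-16-12i$ is classified there as stable, on numerical evidence. For this value, $s^{-3}\operatorname{Re}H$ is decreasing on $(0,1)$ and negative at $s=32/81$. Since $\mu_d\ge81/49$ for $d\ge3$, we obtain $\operatorname{Re}H(\mu_d)<0$. Hence $\infty$ is attracting, and this member diverges from all sufficiently large initial estimates on every polynomial of degree at least three.

## 5. Conclusions

In the full Jarratt-type class with complex rational weights, stability on one regular polynomial implies nothing about stability on an inequivalent one. Every invariant Borel set of regular polynomials is, up to an arbitrarily small measure, the set on which one optimal fourth-order method is stable. In particular, the failures required by McMullen's theorem can be confined to a set of arbitrarily small Lebesgue measure in any bounded region of polynomials of a given degree, still with three evaluations per step. On the other hand, some quintics defeat every member of the class.

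Stability on a finite set of regular test polynomials is also compatible with failure from nearly all initial estimates on inequivalent functions. Any justification of the quadratic test must therefore use further information about the weight, such as a bound on its degree.

Our weights have complex coefficients, and we give no bound on their degrees. Those of Theorem 3 take short steps far from the roots, and we make no claim about their efficiency. The theorems do not exclude a statistical correlation within a fixed low-degree subfamily such as that of [1]. It remains open whether the almost total failure of Theorem 6 can be combined with stability on a set of polynomials of nearly full Lebesgue measure.

## References

1. A. Cordero, J.A. Reyes, J.R. Torregrosa, M.P. Vassileva, *Design, convergence and stability analysis of a new parametric class of fourth-order optimal iterative schemes for solving nonlinear equations*, Preprints (2023), doi:10.20944/preprints202312.0872.v1.
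2. H.T. Kung, J.F. Traub, *Optimal order of one-point and multipoint iteration*, J. Assoc. Comput. Mach. **21** (1974), 643–651.
3. P. Jarratt, *Some fourth order multipoint iterative methods for solving equations*, Math. Comp. **20** (1966), 434–437.
4. B. Campos, J. Canela, P. Vindel, *Dynamics of Newton-like root finding methods*, arXiv:2501.04645.
5. J.H. Curry, L. Garnett, D. Sullivan, *On the iteration of a rational function: computer experiments with Newton's method*, Comm. Math. Phys. **91** (1983), 267–277.
6. S. Plaza, N. Romero, *Attracting cycles for the relaxed Newton's method*, J. Comput. Appl. Math. **235** (2011), 3238–3244.
7. S. Pal, *Relaxed Newton's method as a family of root-finding methods: dynamics and convergence*, arXiv:2603.11591.
8. C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math. **125** (1987), 467–493.
9. M. Flexor, P. Sentenac, *Algorithmes de Newton généralisés*, C. R. Acad. Sci. Paris Sér. I Math. **308** (1989), 445–448.
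10. H.-G. Meier, *The relaxed Newton-iteration for rational functions: the limiting case*, Complex Variables Theory Appl. **16** (1991), 239–260.
11. K.A. Lindsey, *Shapes of polynomial Julia sets*, arXiv:1209.0143.
12. C.J. Bishop, A. Eremenko, K. Lazebnik, *On the shapes of rational lemniscates*, arXiv:2407.14610.
13. C. Fisher, A. Hill, K. Lazebnik, P. Thompson, *Simultaneous approximation by attracting basins*, arXiv:2605.09903.
14. C.J. Bishop, K. Lazebnik, *A geometric approach to polynomial and rational approximation*, arXiv:2301.02888.
15. J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.
16. C. McMullen, *Hausdorff dimension and conformal dynamics II: Geometrically finite rational maps*, Comment. Math. Helv. **75** (2000), 535–593.
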